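# Minimax Optimal Distributed Adaptive Control for Uncertain Buffer Networks Under a Local Coupling Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest worst-case $\ell_2$ gain for the uncertain buffer networks of Renganathan, Rantzer and Kjellqvist. In this model each node has a scalar state and an unknown constant pole in $(0,1)$, and every candidate pole satisfies a local coupling condition. The minimax gain equals the optimal $\mathcal H_\infty$ gain of the slowest candidate network, so neither uncertainty nor decentralization increases the worst case. An explicit distributed adaptive controller attains this value using only local design data. Under zero-mean i.i.d. noise with positive finite variance at each node, and for finite candidate sets, the same controller almost surely equals the $\mathcal H_\infty$ controller of the true network after a finite time. Analytical examples show that the earlier certainty equivalence controller can miss the optimal gain by an arbitrarily large factor.

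## 1 Introduction

A node in a large network has to act on local measurements, often without an accurate model of its own dynamics. Minimax adaptive control treats the missing model as a move of the adversary and asks for an $\ell_2$ gain bound that includes the learning transient. The formulation goes back to [1] and was developed for finite sets of linear systems in [2]. Exact solutions have since been found for some centralized problems, including single-input plants [3] and a scalar plant with a peak criterion [4]. These results impose no communication constraints.

When the model is known, certain networks have optimal controllers that are distributed by construction. Lidström, Pates and Rantzer [5] gave such an $\mathcal H_\infty$ controller for discrete-time buffer networks, and related closed-form designs appear in [6, 7].

The closest work is that of Renganathan, Rantzer and Kjellqvist [8], which builds on their preprint [9]. Each node estimates its pole by least squares and inserts the estimate in the controller of [5]. They prove a lower bound on the minimax gain, and their main theorem states an upper bound through a cubic inequality. They leave open the optimal gain and the time at which the adaptive controller meets the controller of the true model. We know of no later work that determines this gain.

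*Contributions:* We keep the network model, information pattern and coupling condition of [8], while allowing weighted edges and compact candidate sets.

1. We construct a distributed adaptive controller whose gain equals the lower bound of [8]. No controller, even a centralized one, has a smaller worst-case gain (Lemma 1 and Theorem 1(i)).
2. For finite candidate sets and nondegenerate zero-mean i.i.d. noise of finite variance, this controller almost surely becomes the controller of the true model in finite time (Theorem 1(ii)).
3. If edge inputs may be chosen separately, the same gain is attainable when the poles vary arbitrarily in time between zero and their largest candidate values (Theorem 2).
4. On a family of two-node networks, the gain of the controller in [8] is at least a constant times the $3/2$ power of the optimal gain. This also shows that the cubic bound in [8, Theorem 2] does not hold as stated for the network gain (§4).

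The problem is set up in §2. The controller and its analysis are in §3, the examples in §4, and closing comments in §5. One scalar computation is deferred to the appendix.

## Notations

The Euclidean norm is $|\cdot|$, the $\ell_2$ norm of a sequence is $\|\cdot\|$, and $\operatorname{abs}(v)$ is the entrywise absolute value of $v$. We write $P\succeq0$ for positive semidefiniteness, $s_+=\max\{s,0\}$, and $\Delta y(t)=y(t)-y(t-1)$. Signals vanish at negative times.

## 2 Problem Formulation

### 2.1 Network Model

Take an undirected graph with $N$ nodes, $E$ edges and no isolated node, and orient its edges arbitrarily. Edge $e=(i,j)$ has weight $b_e>0$. The corresponding column of $B\in\mathbb R^{N\times E}$ has $b_e$ in row $i$, $-b_e$ in row $j$, and zeros elsewhere. The dynamics are

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\qquad A=\operatorname{diag}(a_1,\dots,a_N). \tag{1}
$$

Write

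$$
L=BB^\top=D-W,\qquad D=\operatorname{diag}(\mu_i),\qquad \mu_i=\sum_{e\ni i}b_e^2 .
$$

The matrix $W$ is symmetric and entrywise nonnegative. In [8] all weights equal $b$, so $\mu_i=b^2d_i$ with $d_i$ the degree of node $i$.

### 2.2 The Optimal Controller for a Known Model

Suppose $A$ is known and $a_i(1-a_i)>2\mu_i$ for all $i$. By [5], the feedback

$$
u=-B^\top(I-A)^{-1}x \tag{2}
$$

minimizes the $\ell_2$ gain from $w$ to $(x,u)$, and the minimum is $\lambda_{\min}\big((I-A)^2+L\big)^{-1/2}$. We call (2) the *hindsight controller*.

### 2.3 Distributed Minimax Adaptive Control Problem

**Assumption 1.** The unknown constant vector $(a_1,\dots,a_N)$ ranges over $\mathbf A_1\times\dots\times\mathbf A_N$. Each $\mathbf A_i\subset(0,1)$ is nonempty and compact, and

$$
a(1-a)\ge2\mu_i\qquad\text{for all }a\in\mathbf A_i. \tag{3}
$$

This covers the assumptions of [8], where the sets are finite and (3) is strict.

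A policy is *distributed* if $u=-B^\top y$, where $y_i(t)$ depends only on the states up to time $t$, and the signals $y_j$ up to time $t-1$, of node $i$ and its neighbors. This is the information pattern of [8], whose node inputs are $-by_i$.

**Problem 1.** For a policy $\pi$, let

$$
J_\gamma(\pi)=\sup_{A,w,T}\ \sum_{t=0}^T\big(|x(t)|^2+|u(t)|^2-\gamma^2|w(t)|^2\big). \tag{4}
$$

The *gain* of $\pi$ is the infimum of all $\gamma>0$ with $J_\gamma(\pi)<\infty$. Find the infimum $\gamma^\dagger$ of the gain over distributed policies, and a policy attaining it.

The cost in [8] is displayed with a node index. Both gain bounds there are derived for the network cost (4), with state weight $I_N$ and input weight $I_E$. All comparisons below refer to this cost.

### 2.4 The Slowest Candidate Network

We never enumerate the candidate networks. The analysis refers to one of them, through

$$
\bar a_i=\max\mathbf A_i,\qquad r_i=1-\bar a_i,\qquad R=\operatorname{diag}(r_i),
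$$

$$
\lambda=\lambda_{\min}(R^2+L),\qquad \underline\gamma=\lambda^{-1/2}.
$$

Condition (3) implies

$$
\mu_i\le\tfrac18,\qquad r_i\bar a_i\ge2\mu_i,\qquad r_i\ge2\mu_i,\qquad \mathbf A_i\subset[2\mu_i,\bar a_i]. \tag{5}
$$

## 3 Distributed Adaptive Controller With Matching $\ell_2$ Gain Bounds

### 3.1 Design strategy

Each node proposes the certainty equivalence action and tests it against a running account of its own past signals. If the account cannot cover a later switch to a fixed linear filter, the node uses that filter instead.

The general ideas have precedents. Running energy accounts are used in passivity observers [10], and fallback controllers with a dwell time in [11]. Our reduction to one inequality per node is in the spirit of integral quadratic constraints [12] and scalable network certificates [13]. The task here is to choose the account and the filter so that no part of the optimal gain is lost.

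Define the residual and the least squares estimate, as in [8], by

$$
e_i(t,a)=x_i(t)-ax_i(t-1)-(Bu(t-1))_i,\qquad
\hat a_i(t)\in\operatorname*{argmin}_{a\in\mathbf A_i}\sum_{s=1}^te_i(s,a)^2. \tag{6}
$$

Ties are resolved by taking the smallest minimizer. For the true pole, $e_i(t,a_i)=w_i(t-1)$. The account increment and the reserve are

$$
\begin{aligned}
\psi_i(t,a)={}&2y_i(t)\big[x_i(t)-ax_i(t-1)\big]-x_i(t)^2-r_i^2y_i(t)^2\\
&-\frac{\mu_i}{4}\,y_i(t)\big[11y_i(t)-12y_i(t-1)+y_i(t-2)\big],
\end{aligned} \tag{7}
$$

$$
\Omega_i(t)=\frac{3}{\mu_i^2}\big[x_i(t)^2+y_i(t)^2+y_i(t-1)^2\big]. \tag{8}
$$

Divide time into *epochs* $\{2^n,\dots,2^{n+1}-1\}$, $n\ge0$.

**Algorithm 1.** Set $y_i(0)=z_i(0)=0$. At each time $t\ge1$, node $i$ proceeds as follows.

1. It computes the proposal $y_i(t)=x_i(t)/(1-\hat a_i(t))$ and, using this value, tests whether
$$
\sum_{s=1}^t\psi_i\big(s,\hat a_i(t)\big)\ge\Omega_i(t). \tag{9}
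$$
2. If this test and all its earlier tests in the current epoch were passed, it *accepts* the proposal and sets $z_i(t)=0$.
3. Otherwise it uses the *fallback*
$$
y_i(t)=z_i(t)=\frac{x_i(t)+\frac{\mu_i}{2}z_i(t-1)}{r_i+\frac{\mu_i}{2}}. \tag{10}
$$

The input is $u(t)=-B^\top y(t)$.

Node $i$ needs only $\mathbf A_i$, its edge weights, its own state and its past net inflow. In particular it does not need $\underline\gamma$. Since $e_i$ and $\psi_i$ are affine in $a$, four running sums suffice to evaluate (6) and (9).

### 3.2 Lower bound for the $\ell_2$ gain

The next bound is [8, Lemma 2]. We give a direct proof that covers nonlinear and centralized policies.

**Lemma 1.** *Under Assumption 1, if $0<\gamma<\underline\gamma$, then $J_\gamma(\pi)=\infty$ for every policy $\pi$ with inputs in $\mathbb R^E$.*

*Proof.* Let $v$ be a unit eigenvector of $R^2+L$ for $\lambda$. Choose $A=I-R$, $w(t)=v$ for $t<T$, and $w(T)=0$. Multiplying (1) by $v^\top$ and summing gives

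$$
T=v^\top x(T)+\sum_{t<T}\big[(Rv)^\top x(t)-(B^\top v)^\top u(t)\big].
$$

Since $|Rv|^2+|B^\top v|^2=\lambda$, the Cauchy–Schwarz inequality yields

$$
T^2\le(1+\lambda T)\sum_{t\le T}\big(|x(t)|^2+|u(t)|^2\big).
$$

Thus $J_\gamma(\pi)\ge T^2/(1+\lambda T)-\gamma^2T$, which is unbounded in $T$. ∎

### 3.3 A local certificate for the optimal gain

The following lemma separates the network inequality into one sum per node, at exactly the level $\underline\gamma$.

**Lemma 2.** *Let $x,y$ be sequences in $\mathbb R^N$ vanishing for $t\le0$, and let $u=-B^\top y$. For every $T$ and all real numbers $\alpha_i(t)$,*

$$
\sum_{t=1}^T\big(|x(t)|^2+|u(t)|^2\big)+\sum_{i=1}^N\sum_{t=1}^T\psi_i(t,\alpha_i(t))
\le\underline\gamma^2\sum_{i=1}^N\sum_{t=1}^Te_i(t,\alpha_i(t))^2. \tag{11}
$$

*Proof.* Apply $e_i^2/\lambda\ge2y_i(t)e_i-\lambda y_i(t)^2$ to each term on the right, and use $Bu=-Ly$ and $|u|^2=y^\top Ly$. All terms containing $x$ cancel. The right side of (11) minus the left side is therefore at least

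$$
\sum_{t=1}^Ty(t)^\top\Big[2Ly(t-1)+(R^2-L-\lambda I)y(t)+\tfrac14D\big(11y(t)-12y(t-1)+y(t-2)\big)\Big].
$$

Replace $y$ by zero after time $T$. The sum may then be taken over all integers. By Parseval's identity it equals $\frac1{2\pi}\int_{-\pi}^{\pi}Y^*QY\,d\omega$, where $Y$ is the Fourier transform of the truncated sequence and, with $c=\cos\omega$,

$$
Q=(2c-1)L+R^2-\lambda I+\tfrac12(5-6c+c^2)D.
$$

Put $G=R^2+D-\lambda I$ and $\rho=1-\frac12(1+c)^2\in[-1,1]$. Substituting $L=D-W$ gives

$$
Q=(G+\rho W)+\tfrac12(1-c)^2(D+W). \tag{12}
$$

If $H$ is diagonal, $H-W\succeq0$ and $|\theta|\le1$, then entrywise nonnegativity of $W$ gives

$$
v^\top(H+\theta W)v\ge\operatorname{abs}(v)^\top(H-W)\operatorname{abs}(v)\ge0
$$

for every real $v$. Now $G-W=R^2+L-\lambda I\succeq0$ and $D-W=L\succeq0$. Hence both terms in (12) are positive semidefinite. ∎

We next show that the reserve pays for any stretch of fallback operation, whichever candidate pole is the true one.

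**Lemma 3.** *Let Assumption 1 hold. Fix a node and omit its index. Let $a$ be one of its candidate poles, let $x,y$ be scalar sequences, and let $0\le\tau<T$. Define $\tilde y$ to equal $y$ on $\{\tau+1,\dots,T\}$ and zero elsewhere. Suppose that one of the relations*

$$
\text{(F)}\quad x(t)=r\tilde y(t)+\tfrac\mu2\Delta\tilde y(t),
\qquad\qquad
\text{(H)}\quad x(t)=(1-a)\tilde y(t)
$$

*holds throughout this interval. Then*

$$
\sum_{t=\tau+1}^T\psi(t,a)\ge\frac{\mu^2}{2}\sum_{t=\tau+2}^T(\Delta x(t))^2-\Omega(\tau). \tag{13}
$$

*Proof.* Define $\tilde x$ from $\tilde y$ by the same relation at all times. The frequency response from $\tilde y$ to $\tilde x$ is $h=r+\frac\mu2(1-e^{-\mathrm i\omega})$ in case (F) and $h=1-a$ in case (H). In both cases $|h|\le1$ by (5).

Let $\tilde\psi$ be (7) evaluated on $(\tilde x,\tilde y)$. It vanishes for $t\le\tau$ and equals $-\tilde x(t)^2\le0$ for $t>T$. With $\sigma=1-\cos\omega$ and $Y$ the Fourier transform of $\tilde y$, Parseval's identity gives

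$$
\sum_{t=\tau+1}^T\tilde\psi(t,a)\ge\frac1{2\pi}\int_{-\pi}^{\pi}2g\,|Y|^2d\omega,
$$

where

$$
g=\operatorname{Re}\big[h(1-ae^{-\mathrm i\omega})\big]-\frac{|h|^2+r^2}{2}-\mu\Big(\sigma+\frac{\sigma^2}{4}\Big). \tag{14}
$$

The appendix shows that $g\ge\mu^2\sigma$. Since $|1-e^{-\mathrm i\omega}|^2=2\sigma$,

$$
\sum_{t=\tau+1}^T\tilde\psi(t,a)\ge\mu^2\|\Delta\tilde y\|^2. \tag{15}
$$

On the interval, $\psi$ and $\tilde\psi$ can differ only at the first two times. Directly from (7),

$$
\sum_{t=\tau+1}^T(\psi-\tilde\psi)(t,a)=p\,\Delta\tilde y(\tau+1)+q\,\Delta\tilde y(\tau+2), \tag{16}
$$

where

$$
p=-2ax(\tau)+\tfrac{11\mu}{4}y(\tau)-\tfrac\mu4y(\tau-1),\qquad q=-\tfrac\mu4y(\tau).
$$

This also holds when $T=\tau+1$, because then $\tilde y(\tau+2)=0$. As $a<1$ and $\mu\le1/8$, Cauchy–Schwarz gives

$$
p^2+q^2\le5\big[x(\tau)^2+y(\tau)^2+y(\tau-1)^2\big].
$$

So (16) is at least

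$$
-\frac{\mu^2}{2}\|\Delta\tilde y\|^2-\frac{p^2+q^2}{2\mu^2}\ \ge\ -\frac{\mu^2}{2}\|\Delta\tilde y\|^2-\Omega(\tau).
$$

Add (15). The claim follows because $\|\Delta\tilde y\|\ge\|\Delta\tilde x\|$ and $\tilde x=x$ on the interval. ∎

### 3.4 Optimality and convergence of the distributed controller

**Theorem 1.** *Let Assumption 1 hold, and control (1) by Algorithm 1.*

*(i) For every candidate $A$, every disturbance $w$ and every $T$,*

$$
\sum_{t=0}^T\big(|x(t)|^2+|u(t)|^2\big)\le\underline\gamma^2\sum_{t=0}^{T-1}|w(t)|^2. \tag{17}
$$

*Consequently Algorithm 1 solves Problem 1, and*

$$
\gamma^\dagger=\underline\gamma=\lambda_{\min}\big(R^2+BB^\top\big)^{-1/2}.
$$

*The game has a finite value exactly when $\gamma\ge\underline\gamma$, for distributed and centralized policies alike.*

*(ii) Suppose the vectors $w(t)$ are i.i.d. with zero mean and $0<\mathbb E\,w_i(t)^2<\infty$ for each $i$. Then, almost surely, $\hat a_i(t)\to a_i$ for all $i$, and all proposals are accepted after a finite time. If the sets $\mathbf A_i$ are also finite, then almost surely*

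$$
u(t)=-B^\top(I-A)^{-1}x(t)\qquad\text{for all sufficiently large }t.
$$

*Proof of (i).* Fix $A$, $w$ and $T$. Let $\tau_i$ be the last time in $\{1,\dots,T\}$ at which node $i$ accepts, or $0$ if there is none. In Lemma 2 choose

$$
\alpha_i(t)=\begin{cases}\hat a_i(\tau_i),&1\le t\le\tau_i,\\ a_i,&\tau_i<t\le T.\end{cases}
$$

Since $\hat a_i(\tau_i)$ minimizes the residual sum up to time $\tau_i$,

$$
\sum_{t=1}^Te_i(t,\alpha_i(t))^2\le\sum_{t=0}^{T-1}w_i(t)^2 .
$$

The test at time $\tau_i$ gives

$$
\sum_{t=1}^{\tau_i}\psi_i(t,\alpha_i(t))\ge\Omega_i(\tau_i),
$$

which also holds for $\tau_i=0$, as both sides then vanish. After $\tau_i$ the node runs (10) from $z_i(\tau_i)=0$, and this is relation (F). Lemma 3 gives

$$
\sum_{t=\tau_i+1}^T\psi_i(t,\alpha_i(t))\ge-\Omega_i(\tau_i),
$$

which is trivial if $\tau_i=T$. Every node therefore contributes a nonnegative sum to the left side of (11), and (17) follows. Lemma 1 gives the remaining claims.

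*Proof of (ii).* All statements below hold almost surely, and the implied constants may depend on the network and the sample path. We use the martingale strong law in the following form [14, Lemma 2]. If $f(t)$ is a measurable function of $w(0),\dots,w(t-1)$, then

$$
\sum_{t<T}f(t)w_i(t)=o\Big(\sum_{t<T}f(t)^2\Big)+O(1). \tag{18}
$$

*Step 1: the estimates converge.* Put $v_i=\mathbb E\,w_i(t)^2$. By (18) and the law of large numbers, $\sum_{t<T}(f(t)+w_i(t))^2\ge v_iT-o(T)$. Both $x_i(t+1)$ and $\Delta x_i(t+1)$ have the form $f(t)+w_i(t)$, so

$$
\sum_{t\le T}x_i(t)^2\to\infty,\qquad \sum_{t\le T}(\Delta x_i(t))^2\ge v_iT-o(T). \tag{19}
$$

Comparing the residual sums of $\hat a_i(T)$ and $a_i$, and using (18) again, gives

$$
|\hat a_i(T)-a_i|\le\frac{2\big|\sum_{t<T}x_i(t)w_i(t)\big|}{\sum_{t<T}x_i(t)^2}\to0 .
$$

*Step 2: the state grows slowly.* Let $\xi(t)=(x(t),z(t-1))$, and let $S(t)$ be the set of nodes accepting at time $t$. For a fixed set $S$, consider the linear closed loop in which nodes of $S$ use $y_i=x_i/(1-a_i)$ and $z_i=0$, while the others use (10). Let $F_S$ be its state matrix. By Step 1,

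$$
\xi(t+1)=\big(F_{S(t)}+o(1)\big)\xi(t)+(w(t),0). \tag{20}
$$

Each $F_S$ is Schur stable. Indeed, Lemma 2 and Lemma 3 with $\tau=0$ show that this linear loop satisfies (17). A finitely supported disturbance thus gives $x\in\ell_2$, and then $z\in\ell_2$ because (10) is a stable filter. Every state with $z_i=0$ for $i\in S$ can be reached from rest in two steps. So $F_S^n\xi\to0$ on this subspace, which contains the range of $F_S$.

Choose $C\ge1$ and $\theta<1$ such that $F_S^n$ has norm at most $C\theta^n$ for all $S$ and $n$. Within an epoch $S(t)$ can only shrink, so it has at most $N+1$ constant stretches. Any $n\ge1$ consecutive times meet at most $2+\log_2n$ epochs. A product of $n$ consecutive matrices $F_{S(t)}$ therefore has norm at most

$$
C^{(N+1)(2+\log_2n)}\,\theta^n,
$$

which is summable in $n$. Variation of constants in (20) now gives

$$
\max_{t\le T}|\xi(t)|\le C'\max_{t<T}\big(\varepsilon_t|\xi(t)|+|w(t)|\big),\qquad\varepsilon_t\to0.
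$$

Once $C'\varepsilon_t\le\frac12$, the first term on the right can be absorbed into the left side. Finite variance implies $\max_{t\le T}|w(t)|=o(\sqrt T)$. Hence $x(t)$, $y(t)$ and the proposals at time $t$ are all $o(\sqrt t)$.

*Step 3: the accounts grow linearly.* Fix a node $i$. Let $y_i^\circ(t)=x_i(t)/(1-a_i)$ at accepted times and $y_i^\circ(t)=y_i(t)$ otherwise. Let $\psi_i^\circ$ be (7) evaluated on $(x_i,y_i^\circ)$.

Split $\{1,\dots,T\}$ into maximal runs of acceptance and of fallback. Lemma 3 applies to $(x_i,y_i^\circ)$ on each run. For a run starting at $\tau+1$, the bound (13) subtracts one reserve and omits one squared increment of $x_i$. Both are $o(\tau)$ by Step 2. At most two runs start in each epoch, so these losses total $o(T)$. With (19),

$$
\sum_{t=1}^T\psi_i^\circ(t,a_i)\ge\tfrac12\mu_i^2v_iT-o(T). \tag{21}
$$

The left side of the test (9) at time $T$ is obtained from the left side of (21) by three changes: $\hat a_i(T)$ replaces $a_i$, $y_i$ replaces $y_i^\circ$, and the proposal is used in the last term.

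By (17) and the law of large numbers, $\sum_{t\le T}x_i(t)^2=O(T)$. The same holds for $y_i$ and $y_i^\circ$, since the proposal gains are bounded and (10) is stable. Moreover $\hat a_i(T)\to a_i$ and $y_i(t)-y_i^\circ(t)=o(1)x_i(t)$. By Cauchy–Schwarz, the first two changes alter the sum by $o(T)$. By Step 2, the third change and the right side of (9) are also $o(T)$.

Thus (9) holds for all large $T$, and from the following epoch onward the node always accepts. If $\mathbf A_i$ is finite, convergence of $\hat a_i(t)$ means that it eventually equals $a_i$. ∎

**Remarks:** The proof of (i) also covers nodes that never accept. The linear filters (10) alone are therefore minimax optimal, and learning serves to improve performance under milder disturbances (Example 3). A nonzero initial state can be treated as a disturbance applied one step earlier. Starting the algorithm's clock accordingly adds $\underline\gamma^2|x(0)|^2$ to the right side of (17), so the controller is stabilizing.

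### 3.5 Time-varying poles

The same gain can be kept when the poles drift, provided that edge inputs need not be differences of node signals. Let $\eta_i=|x_i|/r_i$, and on each edge $e=(i,j)$ apply

$$
u_e=b_e\big[\operatorname{sgn}(x_j)(\eta_j-\eta_i)_+-\operatorname{sgn}(x_i)(\eta_i-\eta_j)_+\big]. \tag{22}
$$

This law is memoryless and uses only the two endpoints of the edge.

**Theorem 2.** *Suppose $r_i\bar a_i\ge2\mu_i$ for all $i$. Under (22), inequality (17) holds for all pole sequences $a_i(t)\in[0,\bar a_i]$. No policy has a smaller gain over this class.*

*Proof.* Let $o_i=\sum_{e=\{i,j\}}b_e^2(\eta_i-\eta_j)_+$, summed over the edges at $i$. Then $0\le o_i\le\mu_i\eta_i\le\frac12\bar a_i|x_i|$, so

$$
|a_i(t)x_i-\operatorname{sgn}(x_i)o_i|\le\bar a_i|x_i|-o_i.
$$

The remaining part of $(Bu)_i$ has magnitude at most $o_i-(L\eta)_i$.

Put $M=R^2+L$ and $P=R-M$. The proof of Lemma 2 shows that $D+W\succeq0$, so $L\preceq2D\preceq R-R^2$ and $P\succeq0$. Writing $\eta'=\eta(t+1)$, we have shown that, entrywise,

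$$
R\eta'\le P\eta+\operatorname{abs}(w).
$$

Multiply by $2\eta'^\top\ge0$ and bound the two cross terms:

$$
2\eta'^\top(M+P)\eta'\le\eta'^\top P\eta'+\eta^\top P\eta+\lambda|\eta'|^2+\lambda^{-1}|w|^2 .
$$

Since $M\succeq\lambda I$,

$$
\eta'^\top M\eta'+\eta'^\top P\eta'-\eta^\top P\eta\le\underline\gamma^2|w|^2 .
$$

Finally $|u_e|=b_e|\eta_i-\eta_j|$, so $\eta^\top M\eta=|x|^2+|u|^2$. Summing over time gives (17). The proof of Lemma 1 gives optimality. ∎

## 4 Analytical Examples

### 4.1 Setup

All three examples have two nodes joined by one edge of weight $b$, with $\bar a_1=\bar a_2=1-r$. Since $L$ is singular, Theorem 1 gives $\gamma^\dagger=1/r$. We compare Algorithm 1 with three simpler controllers.

### 4.2 Results & Discussion

**Example 1 (certainty equivalence without the test).** Let $r\le1/840$, $b^2=r/4$ and $\mathbf A_i=\{1-2r,1-r\}$. Then (3) holds strictly. The controller of [8] always applies $y_i=x_i/(1-\hat a_i)$. We show that, for any tie-breaking rule, its gain is at least

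$$
\tfrac1{85}\,r^{-3/2}=\tfrac1{85}\,(\gamma^\dagger)^{3/2}. \tag{23}
$$

Take $a_1=a_2=1-r$, $w_1=1$ and $w_2=-\frac r2x_2+\nu$. Set $\nu(t)=0$ for $t\le2$. For $t\ge3$, choose $\nu(t)$ so that

$$
\sum_{s\le t}x_2(s)\nu(s)=\frac{(-1)^t}{200}.
$$

Let $\kappa_i=b^2/(1-\hat a_i)\in\{\frac14,\frac18\}$ and $\varphi=\kappa_1x_1-\kappa_2x_2=-bu$. With primes denoting values at the next time,

$$
x_1'=(1-r)x_1-\varphi+1,\qquad x_2'=(1-\tfrac32r)x_2+\varphi+\nu .
$$

At time $t$, the residual sum of the model $1-2r$ minus that of the model $1-r$ equals $\sum_{s<t}(2rx_1+r^2x_1^2)$ at node 1 and $2r\sum_{s<t}x_2\nu$ at node 2. Induction gives $x_1\ge1$ for $t\ge1$ and $\kappa_1=\frac14$ for $t\ge2$. It also gives $x_2\ge\frac15$ and $|\nu|\le\frac1{20}$ for $t\ge3$, so $\nu$ is well defined. From $t=4$ onward, $\kappa_2$ alternates between its two values.

The total $m=x_1+x_2$ satisfies

$$
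(1-\tfrac32r)m+\tfrac{19}{20}\le m'\le(1-r)m+\tfrac{21}{20}.
$$

Hence $m\le21/(20r)$, which gives $|w|^2\le2$, and $\liminf m\ge19/(30r)$. Since $x_2'\ge m/4-1/20$ for $t\ge2$, eventually $x_2\ge1/(7r)$. For $t\ge4$, substitution gives

$$
\varphi'=(\tfrac34-\kappa_2')\varphi+(\kappa_2-\kappa_2')x_2+\tfrac14(1-rx_1)+\kappa_2'(\tfrac32rx_2-\nu).
$$

The last two terms have total magnitude at most $1$. For all large $t$, therefore,

$$
|\varphi'|+|\varphi|\ge\frac1{56r}-1\ge\frac1{60r}.
$$

The lower limit of the time average of $u^2=4\varphi^2/r$ is then at least $1/(3600r^3)$. Together with $|w|^2\le2$, this proves (23). It also confirms the conjecture in [8, §4.2] that an adversary can keep the estimate switching forever, and a bounded disturbance suffices.

Theorem 2 of [8] asserts a finite game value whenever a cubic $f_1\beta^3+f_2\beta^2+f_3\beta+f_4$ is nonnegative at $\beta=\gamma^2$. In this example its coefficients are

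$$
f_1=\frac{r^3}{8},\qquad f_2=-\frac{r^2(1-r)}{2},\qquad f_3=-\frac4r+O(1),\qquad f_4=-\frac1{r^2}.
$$

At $\gamma=3/r$ the cubic equals $(729/8-36)r^{-3}+O(r^{-2})$, which is positive for small $r$. The assertion thus conflicts with (23) as $r\to0$. Its proof checks the matrix inequality of [2] for a single choice of models, whereas that inequality is required over a family of model triples. None of our proofs uses that theorem.

**Example 2 (static design for the slowest model).** Let $r<1/4$, $2b^2=r(1-r)$ and $\mathbf A_i=\{r,1-r\}$, and apply $y=x/r$. If $a_1=a_2=r$, the antisymmetric mode has closed-loop pole $2r-1$, and on this mode $|x|^2+|u|^2=|x|^2/r$. The gain at frequency $\pi$ is $\frac12r^{-3/2}>\gamma^\dagger$. So the memory term in (10) cannot simply be dropped.

**Example 3 (fallback without learning).** Let $r<1/2$, $b^2=r/4$ and $\mathbf A_i=\{\frac12,1-r\}$. Take true poles $\frac12$ and zero-mean i.i.d. noise with identity covariance. If both nodes always use (10), the latest noise sample alone contributes

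$$
\frac{2b^2}{(r+r/8)^2}=\frac{32}{81r}
$$

to $\mathbb E\,u(t)^2$. Algorithm 1 eventually applies the hindsight controller, whose gain is $2$. Its long-run average of $|x|^2+|u|^2$ is therefore almost surely at most $8$, for every such $r$. Learning reduces the average cost by an unbounded factor here, while the worst-case gain stays the same.

For a network with $10^4$ nodes, [8] reports the lower bound $13.5936$ and the upper bound $16.0161$. By Theorem 1, the lower bound is the minimax gain of that instance, and Algorithm 1 attains it.

## 5 Conclusion

Under the local coupling condition (3), the minimax $\ell_2$ gain of an uncertain buffer network equals the optimal gain of its slowest candidate model. A least squares estimate, a scalar test and a first-order filter at each node attain this value. For finite candidate sets and the i.i.d. noise of Theorem 1(ii), the same controller reaches the hindsight controller in finite time almost surely. Our proof gives no quantitative bound on that time. Finding one that scales well with the network size, and determining the minimax gain when (3) fails, remain open.

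## Appendix

### Derivation of the Inequality $g\ge\mu^2\sigma$

Here $g$ is given by (14), $0\le\sigma\le2$, and (3) and (5) hold.

**Case (H).** With $h=1-a\ge r$,

$$
g=\frac{(1-a)^2-r^2}{2}+\sigma\Big[a(1-a)-\mu\Big(1+\frac\sigma4\Big)\Big]\ge\frac{\mu\sigma}{2}\ge\mu^2\sigma .
$$

**Case (F).** With $h=r+\frac\mu2(1-e^{-\mathrm i\omega})$,

$$
\operatorname{Re}\big[h(1-ae^{-\mathrm i\omega})\big]=r(1-a+a\sigma)+\tfrac\mu2\sigma(1-3a+2a\sigma),
\qquad
|h|^2=r^2+\mu\big(r+\tfrac\mu2\big)\sigma .
$$

Using $r=1-\bar a$, we obtain

$$
g(a,\sigma)=r(\bar a-a)+\sigma\Big[ra+\frac\mu2(\bar a-3a)-\mu-\frac{\mu^2}{4}\Big]+\mu\sigma^2\Big(a-\frac14\Big).
$$

This is affine in $a$, so by (5) it suffices to treat $a=\bar a$ and $a=2\mu$.

For $a=\bar a$, the inequality $r\bar a\ge2\mu$ gives

$$
g(\bar a,\sigma)\ge\mu\sigma\Big[r-\frac\mu4+\sigma\Big(\bar a-\frac14\Big)\Big].
$$

The bracket is affine in $\sigma$. Its values at $\sigma=0$ and $\sigma=2$ are $r-\frac\mu4$ and $\bar a+\frac12-\frac\mu4$, and both are at least $\mu$.

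For $a=2\mu\le\frac14$, the function $g(2\mu,\sigma)-\mu^2\sigma$ is concave in $\sigma$. It is nonnegative at both endpoints, because $g(2\mu,0)=r(\bar a-2\mu)\ge0$ and

$$
g(2\mu,2)=r\bar a-2\mu+\mu r+\tfrac32\mu^2\ge\tfrac72\mu^2 .
$$

It is therefore nonnegative on $[0,2]$. ∎
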